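\documentclass[12pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\Att}{\mathscr{A}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title[The Memristive Hindmarsh-Rose Attractor]{A Short Proof of the Attractor Theorem for Diffusive Hindmarsh-Rose Equations with Memristors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of You's theorem that the diffusive Hindmarsh-Rose equations with memristors have a global attractor in $L^2(\Om,\R^4)$, where $\Om$ is a bounded Lipschitz domain of dimension at most three and the membrane potential satisfies the Neumann condition. One energy inequality shows that solutions approach a fixed rectangle exponentially in $L^2$. Asymptotic compactness follows from a time-averaged $H^1$ bound, with no higher-order estimate. The attractor is explicitly bounded in $L^\infty\cap H^1$. Its potential component is bounded in $H^2$ if $\Om$ is an interval and, more generally, if $\Om$ is convex or of class $C^{1,1}$. Well-posedness is proved as well.
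\end{abstract}

\maketitle

\section{\textbf{Introduction}}

The Hindmarsh-Rose equations \cite{HR} (1984) belong to the line of neuron models that begins with Hodgkin and Huxley \cite{HH} (1952) and FitzHugh \cite{FH} (1961). They couple the membrane potential to a fast and a slow ionic variable in order to describe bursting. Phan, You and Su \cite{PYS} studied the attractors of their diffusive and partly diffusive versions.

A memristor, in the sense of Chua \cite{Chua} (1971), is a resistor whose conductance depends on the history of the signal. You \cite{You} (2022) added such an element to the partly diffusive model and obtained the system
\begin{align}
u_t&=\eta\Delta u+au^2-bu^3+v-w+J_e-k_1\varphi(\rho)u, \label{ueq}\\
v_t&=\alpha-\beta u^2-v, \label{veq}\\
w_t&=q(u-u_e)-rw, \label{weq}\\
\rho_t&=u-k_2\rho, \label{req}
\end{align}
where $\varphi(\rho)=c+\gamma\rho+\delta\rho^2$. Here $u$ is the potential, $v$ and $w$ are the ionic variables, and $\rho$ is the state of the memristor.

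Throughout the paper, $\Om\subset\R^n$ is a bounded Lipschitz domain with $n\le3$. The constants $a,b,\eta,\alpha,\beta,q,r,\delta,k_1,k_2,J_e$ are positive, and $u_e,c,\gamma$ are real. The boundary and initial conditions are
\begin{equation}\label{bc}
\frac{\partial u}{\partial\nu}=0\ \text{ on }\partial\Om,\qquad (u,v,w,\rho)|_{t=0}=g_0\in L^2(\Om,\R^4).
\end{equation}

The main result of \cite{You} states that this problem has a global attractor in $L^2(\Om,\R^4)$ and that, for $n=1$, the attractor is explicitly bounded in $H^2(\Om)\times L^\infty(\Om,\R^3)$. The argument for existence passes from an $L^2$ estimate to an $L^4$ estimate and a time-weighted $L^6$ estimate. It then treats the translates of $v$, $w$ and $\rho$ by the Kolmogorov-Riesz theorem, as in \cite{PYS}. The argument for regularity estimates all four time derivatives and differentiates \eqref{ueq} in time. Marion's theory of partly dissipative systems \cite{Ma} does not offer a shortcut, since the terms $\beta u^2$ and $\rho^2u$ violate its growth hypotheses (listed also in \cite[Assumptions 2.1]{KNP}).

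We prove the same result with none of these higher-order steps, by means of two observations.

First, the basic energy estimate can be made for the distance to a large rectangle in $\R^4$, in place of the distance to the origin. That distance decays exponentially. This single inequality gives the absorbing ball, global existence for bounded data, and a pointwise bound on the attractor for every $n\le3$. Once the pointwise bound is known, regularity follows by applying the smoothing estimate of the heat semigroup twice.

Second, the time average of $\|u\|_{H^1}^2$ is enough for compactness. It controls the time average of $u^2$ in $W^{1,3/2}(\Om)$, and hence the variables $v,w,\rho$ up to a decaying term. It also controls $u$ at some time in each unit interval. Continuity of the semiflow then gives compactness at the remaining times.

The tools have earlier sources. Contracting rectangles were used by Rauch and Smoller \cite{RS} for the FitzHugh-Nagumo equations and by Carvalho \cite{Ca} to prove dissipativity. Testing with truncations is Stampacchia's method \cite{St}; see \cite{Pe} for a recent application to attractors of scalar equations. Marion \cite{Ma} split the non-diffusing variable into a decaying part and a compact part. Stepping back in time and invoking continuity is a familiar device, found in \cite{Pr} and in the method of short trajectories \cite{MP}. Our uniqueness proof rests on the extra regularity of the difference of two memristor variables with the same initial value. Tian \cite{Ti} used this idea, and the time mollification of truncated tests, for FitzHugh-Nagumo networks with $\varphi=\tanh$.

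No result of \cite{You} is used below. This matters at two points in the version dated August 21, 2022. Corollary 4.2 there treats the inclusion $L^4(\Om)\subset L^2(\Om)$ as compact, which it is not. Also, well-posedness is only sketched there, and it needs an argument because $\rho^2u$ need not lie in $L^2$ when $\rho\in L^2$ and $u\in H^1$.

Section 2 fixes the setting, and Section 3 proves the rectangle estimate. Section 4 constructs the semiflow; a reader who grants well-posedness, as is essentially done in \cite{You}, can skip it. Section 5 proves asymptotic compactness. Section 6 contains the main results, Theorems \ref{main} and \ref{reg}.

\section{\textbf{Formulation and Preliminaries}}

Let $E=L^2(\Om,\R^4)$ and $\Om_T=(0,T)\times\Om$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Om)$, for scalar or vector functions. Write $g=(u,y)$ with $y=(y_1,y_2,y_3)=(v,w,\rho)$. Completing the square gives
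\begin{equation}\label{z}
k_1\varphi(\rho)=z^2-\kappa,\qquad z=\sqrt{k_1\delta}\,\Big(\rho+\frac{\gamma}{2\delta}\Big),\qquad \kappa=k_1\Big(\frac{\gamma^2}{4\delta}-c\Big).
\end{equation}
The system \eqref{ueq}--\eqref{req} becomes
\begin{equation}\label{sys}
u_t=\eta\Delta u+F(g),\qquad \partial_ty_i=\lambda_i\,(h_i(u)-y_i),\quad i=1,2,3,
\end{equation}
where
\begin{gather*}
F(g)=P(u)-z^2u+v-w,\qquad P(u)=-bu^3+au^2+\kappa u+J_e,\\
(\lambda_1,\lambda_2,\lambda_3)=(1,r,k_2),\qquad h(u)=\Big(\alpha-\beta u^2,\ \frac qr(u-u_e),\ \frac u{k_2}\Big).
\end{gather*}
For $f\in L^1(\Om_T)$, the equation $u_t=\eta\Delta u+f$ with the Neumann condition means
\begin{equation}\label{weak}
\frac d{dt}\langle u,\xi\rangle+\eta\langle\nabla u,\nabla\xi\rangle=\int_\Om f\xi\,dx\quad\text{in }\mathcal D'(0,T),\quad\text{for all }\xi\in H^1\cap L^\infty.
\end{equation}

\begin{definition}
A \emph{weak solution} on $[0,T]$ is a function $g\in C([0,T];E)$ with $u\in L^2(0,T;H^1)$ and $F(g)\in L^1(\Om_T)$, such that \eqref{weak} holds with $f=F(g)$ and
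\begin{equation}\label{voc}
y_i(t)=e^{-\lambda_it}y_i(0)+\lambda_i\int_0^te^{-\lambda_i(t-s)}h_i(u(s))\,ds,\qquad i=1,2,3.
\end{equation}
\end{definition}

Since $H^1\subset L^4$, we have $h(u)\in L^1(0,T;L^2)$. Thus \eqref{voc} is equivalent to the ordinary differential equations in \eqref{sys}. The next lemma justifies all our energy estimates. For $R\ge0$ put $u^R=(|u|-R)_+\sgn u$, so that $u^0=u$.

\begin{lemma}\label{test}
Let $u\in C([0,T];L^2)\cap L^2(0,T;H^1)$ satisfy \eqref{weak} with $f\in L^1(\Om_T)$.

\textup{(a)} For all $t\in[0,T]$, $\ \|u(t)\|_{L^1}\le\|u(0)\|_{L^1}+\|f\|_{L^1(\Om_T)}$.

\textup{(b)} If $(fu^R)_+\in L^1(\Om_T)$, then $fu^R\in L^1(\Om_T)$, the function $\|u^R\|^2$ is absolutely continuous, and
\[
\frac12\frac d{dt}\|u^R\|^2+\eta\|\nabla u^R\|^2=\int_\Om fu^R\,dx .
\]
\end{lemma}

\begin{proof}
Let $\psi$ be bounded, continuous and piecewise linear, and let $\Psi(s)=\int_0^s\psi$. Mollify \eqref{weak} in time and test with $\psi(u_\varepsilon(t))$. On interior time intervals, $u_\varepsilon\to u$ in $C(L^2)\cap L^2(H^1)$ and $f_\varepsilon\to f$ in $L^1$. Along a subsequence, $\psi(u_\varepsilon)\to\psi(u)$ boundedly a.e.\ and weakly in $L^2(H^1)$. Passing to the limit, and using continuity at the endpoints, we get
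\[
\int_\Om\Psi(u)\,dx\,\Big|_0^t+\eta\int_0^t\!\!\int_\Om\psi'(u)|\nabla u|^2=\int_0^t\!\!\int_\Om f\psi(u).
\]
For (a), take $\psi(s)=\max\{-1,\min\{\ell s,1\}\}$ and let $\ell\to\infty$. For (b), take $\psi(s)=\max\{-\ell,\min\{s^R,\ell\}\}$ and apply monotone convergence to the positive and negative parts of $f\psi(u)$.
\end{proof}

\begin{definition}
Let $\{S(t)\}_{t\ge0}$ be a semiflow on $E$, jointly continuous in time and in the initial state. A set is \emph{absorbing} if it contains $S(t)B$ for each bounded $B$ and all sufficiently large $t$. The semiflow is \emph{asymptotically compact} if $S(t_j)g_{0,j}$ has a convergent subsequence whenever $g_{0,j}$ is bounded and $t_j\to\infty$. A \emph{global attractor} is a nonempty compact set $\Att$ with $S(t)\Att=\Att$ for $t\ge0$, such that $\sup_{g_0\in B}\dist_E(S(t)g_0,\Att)\to0$ as $t\to\infty$ for each bounded $B$.
\end{definition}

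\begin{proposition}[\cite{SY,Te}]\label{abstract}
An asymptotically compact semiflow with a bounded absorbing set $B^*$ has a unique global attractor, namely $\bigcap_{s\ge0}\overline{\bigcup_{t\ge s}S(t)B^*}$.
\end{proposition}

We also use the following standard facts.
\begin{itemize}
\item Since $n\le3$, we have $H^1\subset L^6$ and $H^2\subset L^\infty$. The embeddings $H^1\subset L^4$ and $W^{1,3/2}\subset L^2$ are compact.
\item Let $X_0\subset X\subset X_1$ be Banach spaces, the first embedding being compact. A bounded sequence in $L^2(0,T;X_0)$ whose time derivatives are bounded in $L^1(0,T;X_1)$ is precompact in $L^2(0,T;X)$ \cite[Corollary 4]{Si}.
\item The Neumann operator $A=-\eta\Delta$, defined by its quadratic form, is self-adjoint and nonnegative on $L^2$. It satisfies $D(A^{1/2})=H^1$ and $\|A^{1/2}\xi\|=\sqrt\eta\,\|\nabla\xi\|$, and $e^{-tA}$ is a contraction on $L^\infty$ \cite{Ou}. For $u(0)\in L^2$ and $f\in L^2(\Om_T)$, Duhamel's formula gives the unique solution of \eqref{weak} in $C([0,T];L^2)\cap L^2(0,T;H^1)$.
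\end{itemize}

\section{\textbf{Attracting Rectangles and Absorbing Dynamics}}

Set
\begin{equation}\label{mR}
m=\max\Big\{1,\ \alpha+\beta,\ \frac{q(1+|u_e|)}r,\ \frac1{k_2}\Big\},\qquad
R_0=\max\Big\{1,\ \frac{2(a+|\kappa|+J_e+4m)}b\Big\}.
\end{equation}
For $R\ge R_0$ and $g\in E$, define
\[
Q_R=[-R,R]\times[-2mR^2,2mR^2]^3,\qquad d_R(g)^2=\int_\Om\dist(g(x),Q_R)^2\,dx .
\]
The sides are chosen so that $y$ is at most of order $R^2$ on $Q_R$, while the damping of $u$ on the faces $u=\pm R$ is of order $R^3$.

\begin{theorem}\label{rect}
There are constants $C_0,\mu>0$, depending only on the parameters, such that every weak solution satisfies
\begin{equation}\label{decay}
d_R(g(t))\le C_0\,e^{-\mu t}\,d_R(g(0))\qquad\text{for all }R\ge R_0 .
\end{equation}
\end{theorem}

\begin{proof}
Put $\sigma=(|u|-R)_+$ and $\tau_i=(|y_i|-2mR^2)_+$, so that $d_R(g)^2=\|\sigma\|^2+\|\tau\|^2$. Since $|h_i(u)|\le m\max\{1,u^2\}\le2mR^2+2m\sigma^2$, we have
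\begin{equation}\label{tau}
\frac1{2\lambda_i}\,\partial_t\tau_i^2\le\tau_i\,(|h_i(u)|-|y_i|)\le\tau_i\,(2m\sigma^2-\tau_i)\le2m^2\sigma^4-\frac12\tau_i^2 .
\end{equation}
Where $\sigma>0$, we have $|u|>R\ge1$ and $|v|+|w|\le4mu^2+\tau_1+\tau_2$. The term $-z^2u$ has the favorable sign, so the choice of $R_0$ gives
\[
F(g)\sgn u\le-\frac b2|u|^3+\tau_1+\tau_2\le-\frac b2(\sigma^3+R^2\sigma)+\tau_1+\tau_2 .
\]
Multiply by $\theta\sigma$, where $\theta=12m^2/b$. Because $bR\ge8m$, we have $\theta\le\frac32mR$. Using $\theta\sigma\tau_i\le\theta^2\sigma^2+\frac14\tau_i^2$, we obtain
\begin{equation}\label{sigma}
\theta F(g)u^R\le-6m^2\sigma^4+(2\theta^2-6m^2R^2)\sigma^2+\frac14|\tau|^2\le-6m^2\sigma^4-\sigma^2+\frac14|\tau|^2 .
\end{equation}
Hence Lemma \ref{test}(b) applies, and it shows in particular that $\sigma^4$ is integrable. Integrate \eqref{sigma} and the three inequalities \eqref{tau} over $\Om$ and add them. The quartic terms cancel, leaving
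\[
\frac12\frac d{dt}\Big(\theta\|\sigma\|^2+\sum_{i=1}^3\frac{\|\tau_i\|^2}{\lambda_i}\Big)\le-\frac14\big(\|\sigma\|^2+\|\tau\|^2\big).
\]
Let $\theta_-$ and $\theta_+$ be the least and the greatest of $\theta,1,1/r,1/k_2$. Gronwall's inequality gives \eqref{decay} with $C_0=(\theta_+/\theta_-)^{1/2}$ and $\mu=1/(4\theta_+)$.
\end{proof}

From now on, let
\begin{equation}\label{GK}
G=2mR_0^2,\qquad K=(R_0^2+3G^2)\,|\Om| .
\end{equation}

\begin{corollary}\label{bounds}
Every weak solution satisfies
\begin{equation}\label{absorb}
\|g(t)\|\le\sqrt K+C_0e^{-\mu t}\|g(0)\| .
\end{equation}
For each $M$ there is a constant $C_M$, independent of $T$, such that $\|g(0)\|\le M$ implies
\begin{equation}\label{avg}
\int_I\big(\|u\|_{H^1}^2+\|u\|_{L^4}^4+\|zu\|^2\big)\,dt\le C_M
\end{equation}
for every interval $I\subset[0,T]$ of length at most one.
\end{corollary}

\begin{proof}
Since $d_{R_0}(g)\le\|g\|\le\sqrt K+d_{R_0}(g)$, the bound \eqref{absorb} follows from \eqref{decay}. Young's inequality gives $uF(g)\le-\frac b2u^4-z^2u^2+C(1+|y|^2)$. Now \eqref{avg} follows from Lemma \ref{test}(b) with $R=0$ and from \eqref{absorb}.
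\end{proof}

\section{\textbf{Construction of the Memristive Hindmarsh-Rose Semiflow}}

\begin{lemma}\label{unique}
Two weak solutions $g,\tilde g$ on $[0,T]$ with the same initial state coincide.
\end{lemma}

\begin{proof}
Let $U=u-\tilde u$ and $Y(t)=\int_0^t\|U\|_{H^1}^2\,ds$. Constants in this proof may depend on $T$ and on the two solutions. The initial terms in \eqref{voc} cancel, so
\[
\|y(t)-\tilde y(t)\|+\|z(t)-\tilde z(t)\|_{L^4}\le C\int_0^t(1+\|u\|_{L^4}+\|\tilde u\|_{L^4})\|U\|_{L^4}\,ds\le C\,Y(t)^{1/2}.
\]
The derivative $P'$ is bounded above, and
\[
(z^2u-\tilde z^2\tilde u)\,U=(zu-\tilde z\tilde u)^2-u\tilde u\,(z-\tilde z)^2 .
\]
Therefore
\[
(F(g)-F(\tilde g))\,U\le C\,(U^2+|y-\tilde y|^2)+|u\tilde u|\,(z-\tilde z)^2 .
\]
By H\"older's inequality, the integral of the right side over $\Om$ is at most $\omega\,(\|U\|^2+Y)$, where $\omega=C(1+\|u\|_{L^4}\|\tilde u\|_{L^4})\in L^1(0,T)$. Lemma \ref{test}(b) yields
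\[
\frac d{dt}\big(\|U\|^2+2\eta Y\big)\le C\omega\,\big(\|U\|^2+2\eta Y\big).
\]
Gronwall's inequality gives $U=0$, and then $y=\tilde y$.
\end{proof}

\begin{lemma}\label{stable}
Let $g_j$ be weak solutions on $[0,T]$ with $g_j(0)\to g_0$ in $E$. Then a subsequence converges in $C([0,T];E)$ to a weak solution with initial state $g_0$.
\end{lemma}

\begin{proof}
By Corollary \ref{bounds}, $u_j$ is bounded in $L^2(0,T;H^1)\cap L^4(\Om_T)$, while $y_j$, $z_j$ and $z_ju_j$ are bounded in $L^2(\Om_T)$. Thus $F(g_j)$ is bounded in $L^1(\Om_T)$, and $\partial_tu_j$ is bounded in $L^1(0,T;(H^2)^*)$. Along a subsequence, $u_j\to u$ strongly in $L^2(0,T;L^4)$ and weakly in $L^2(0,T;H^1)$. Hence $h(u_j)\to h(u)$ in $L^1(0,T;L^2)$, and \eqref{voc} gives $y_j\to y$ in $C([0,T];L^2)$. We may also assume that $g_j\to g=(u,y)$ a.e.

The functions $F(g_j)$ are uniformly integrable. Indeed, $P(u_j)+v_j-w_j$ is bounded in $L^{4/3}(\Om_T)$, and $z_j\cdot z_ju_j$ is the product of a convergent sequence and a bounded sequence in $L^2(\Om_T)$. By Vitali's theorem, $F(g_j)\to F(g)$ in $L^1(\Om_T)$. Lemma \ref{test}(a), applied to $u_j-u_l$, now shows that $u_j$ is Cauchy in $C([0,T];L^1)$.

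The map $s\mapsto s-s^R$ is $1$-Lipschitz and bounded by $R$. Together with \eqref{decay}, this gives, for $R\ge R_0$,
\[
\|u_j(t)-u_l(t)\|\le\big(2R\,\|u_j(t)-u_l(t)\|_{L^1}\big)^{1/2}+C_0\,d_R(g_j(0))+C_0\,d_R(g_l(0)).
\]
Let $j,l\to\infty$ and then $R\to\infty$. Since $d_R(g_0)\to0$, the sequence $u_j$ is Cauchy in $C([0,T];L^2)$. These convergences allow us to pass to the limit in \eqref{weak} and \eqref{voc}.
\end{proof}

\begin{theorem}\label{flow}
Each $g_0\in E$ is the initial state of a unique global weak solution $g(t)=S(t)g_0$. The maps $S(t)$ form a semiflow, and $(t,g_0)\mapsto S(t)g_0$ is continuous from $[0,\infty)\times E$ to $E$.
\end{theorem}

\begin{proof}
First let $g_0\in L^\infty(\Om,\R^4)$. The semigroup $e^{-tA}$ is contractive on $L^\infty$, and $F$ and $h$ are locally Lipschitz. So Picard iteration for Duhamel's formula and \eqref{voc} gives a weak solution in $C([0,T];E)\cap L^\infty(\Om_T,\R^4)$, with $T>0$ depending only on a bound for $\|g_0\|_{L^\infty}$. Choose $R\ge R_0$ with $d_R(g_0)=0$. By \eqref{decay}, the solution takes its values in $Q_R$. The construction can therefore be repeated indefinitely with a fixed time step.

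For general $g_0$, approximate by bounded data and apply Lemma \ref{stable} on each $[0,T]$. By Lemma \ref{unique}, the resulting solutions agree on common intervals and have the semigroup property. The two lemmas together show that $g_0\mapsto S(\cdot)g_0$ is continuous from $E$ to $C([0,T];E)$, which implies joint continuity.
\end{proof}

\begin{remark}
Suppose that $g\in C([0,T];E)$ is a weak solution on every $[\varepsilon,T]$. The bound \eqref{avg} is uniform in $\varepsilon$, so $g$ is a weak solution on $[0,T]$. Hence any solution that is continuous in $E$ and strong for $t>0$, as in \cite{You}, is a trajectory of $S(t)$.
\end{remark}

\section{\textbf{Asymptotic Compactness of the Semiflow}}

\begin{theorem}\label{AC}
The semiflow $\{S(t)\}_{t\ge0}$ is asymptotically compact in $E$.
\end{theorem}

\begin{proof}
Let $\|g_{0,j}\|\le M$ and $1\le t_j\to\infty$, and write $g_j(t)=S(t)g_{0,j}$. By \eqref{avg}, there are times $s_j\in[t_j-1,t_j]$ with $\|u_j(s_j)\|_{H^1}^2\le C_M$. So $u_j(s_j)$ is precompact in $L^2$.

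Next, $\|\nabla(u^2)\|_{L^{3/2}}\le2\|u\|_{L^6}\|\nabla u\|$, and hence
\[
\|h(u)\|_{W^{1,3/2}}\le C\,(1+\|u\|_{H^1}^2).
\]
Consider \eqref{voc} for $g_j$ at time $s_j$. Its first term tends to zero in $L^2$. Splitting the integral into intervals of length at most one and using \eqref{avg}, we bound its second term in $W^{1,3/2}$ by
\[
C\lambda_i\,(1+C_M)\sum_{l\ge0}e^{-\lambda_il}<\infty .
\]
Since $W^{1,3/2}\subset L^2$ is compact, the last three components of $g_j(s_j)$ are also precompact in $L^2$.

Along a subsequence, therefore, $g_j(s_j)\to g_*$ in $E$ and $t_j-s_j\to t_*\in[0,1]$. By joint continuity,
\[
g_j(t_j)=S(t_j-s_j)\,g_j(s_j)\longrightarrow S(t_*)\,g_* .\qedhere
\]
\end{proof}

\section{\textbf{Existence and Regularity of the Global Attractor}}

\begin{theorem}\label{main}
Let $\Om\subset\R^n$, $n\le3$, be a bounded Lipschitz domain, and let the parameters be as in Section 1. The semiflow generated by \eqref{ueq}--\eqref{bc} has a unique global attractor $\Att$ in $E=L^2(\Om,\R^4)$. With the constants \eqref{mR} and \eqref{GK}, every $g\in\Att$ satisfies
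\begin{equation}\label{Linf}
|u|\le R_0,\qquad |v|,\,|w|,\,|\rho|\le G\quad\text{a.e.\ in }\Om,\qquad \|g\|^2\le K .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{absorb}, the ball $\{\|g\|^2\le K+1\}$ is absorbing. Theorem \ref{AC} and Proposition \ref{abstract} give the attractor. Since $S(t)\Att=\Att$, the estimate \eqref{decay} gives $\sup_\Att d_{R_0}\le C_0e^{-\mu t}\sup_\Att d_{R_0}$ for all $t\geq0$. Thus $d_{R_0}=0$ on $\Att$, which proves \eqref{Linf}.
\end{proof}

To state the regularity bounds, put $\Phi=|c|+|\gamma|G+\delta G^2$ and
\begin{align*}
N&=R_0+aR_0^2+bR_0^3+2G+J_e+k_1\Phi R_0,\\
L&=3+2aR_0+3bR_0^2+k_1\Phi+k_1(|\gamma|+2\delta G)R_0 .
\end{align*}
On $Q_{R_0}$, the function $u+F(g)$ is bounded by $N$, and the maxima of the absolute values of its four partial derivatives sum to at most $L$.

\begin{theorem}\label{reg}
Under the assumptions of Theorem \ref{main}, every $g\in\Att$ belongs to $H^1(\Om,\R^4)$, has $u\in D(A)$, and satisfies
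\begin{gather}
\sqrt\eta\,\|\nabla u\|\le N|\Om|^{1/2},\qquad \sqrt\eta\,\|\nabla y_i\|\le2mR_0N|\Om|^{1/2},\label{H1}\\
\eta\,\|\Delta u\|\le2mR_0LN|\Om|^{1/2}.\label{H2}
\end{gather}
If $n=1$, then $\Att$ is bounded in $H^2(\Om)\times L^\infty(\Om,\R^3)$. The same holds for $n=2,3$ if $\Om$ is convex or of class $C^{1,1}$.
\end{theorem}

\begin{proof}
By invariance, each point of $\Att$ lies on a solution $g(t)\in\Att$, $t\in\R$. Set $f=u+F(g)$. Then $u_t+(1+A)u=f$, and $|f|\le N$ by \eqref{Linf}. Sending the initial time to $-\infty$ in Duhamel's formula and in \eqref{voc} gives
\begin{equation}\label{past}
u(t)=\int_0^\infty e^{-s}e^{-sA}f(t-s)\,ds,\qquad y_i(t)=\int_0^\infty\lambda_ie^{-\lambda_is}h_i(u(t-s))\,ds .
\end{equation}
By the spectral theorem, $\|A^{1/2}e^{-sA}\|_{L^2\to L^2}\le(2es)^{-1/2}$. Hence
\begin{equation}\label{smooth}
\int_0^\infty e^{-s}\,\|A^{1/2}e^{-sA}\|_{L^2\to L^2}\,ds\le\sqrt{\frac\pi{2e}}<1 .
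\end{equation}
The first formula in \eqref{past} now gives $\|A^{1/2}u(t)\|\le N|\Om|^{1/2}$ for all $t$. Since $|h_i'|\le2mR_0$ on $[-R_0,R_0]$, the second formula gives the remaining bounds in \eqref{H1}.

By the chain rule, $\|A^{1/2}f(t)\|=\sqrt\eta\,\|\nabla f(t)\|\le2mR_0LN|\Om|^{1/2}$ for all $t$. Apply \eqref{smooth} again, this time to
\[
A^{1/2}u(t)=\int_0^\infty e^{-s}e^{-sA}A^{1/2}f(t-s)\,ds .
\]
This shows that $u(t)\in D(A)$ and proves \eqref{H2}.

For $n=1$ we have $\Delta u=u_{xx}$, so \eqref{Linf}, \eqref{H1} and \eqref{H2} give the last assertion directly. On a bounded convex or $C^{1,1}$ domain, it follows from the Neumann estimate $\|u\|_{H^2}\le C(\|u\|+\|Au\|)$ for $u\in D(A)$ \cite[Chapters 2 and 3]{Gr}.
\end{proof}

\begin{remark}
The alternative memristor $\varphi(\rho)=\tanh\rho$ mentioned in \cite{You} is covered by the same proof. In Sections 3--5 we used only that $k_1\varphi=z^2-\kappa$ with $z$ a Lipschitz function of $\rho$. For $\tanh$, take $z=(k_1(2+\tanh\rho))^{1/2}$ and $\kappa=2k_1$. In the definitions of $N$ and $L$, replace both $\Phi$ and $|\gamma|+2\delta G$ by $1$.
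\end{remark}

\textbf{Conclusions}. On a bounded Lipschitz domain of dimension at most three, the attractor theorem for \eqref{ueq}--\eqref{bc} follows from the rectangle estimate \eqref{decay}, its consequence \eqref{avg}, and continuity of the semiflow. The same estimate confines the attractor to a rectangle that depends neither on the domain nor on the diffusion coefficient. The $H^2\times L^\infty$ bound, stated in \cite{You} for intervals, also holds on convex and $C^{1,1}$ domains in dimensions two and three.

\end{document}
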